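\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}

\title{Topological Short Cuts in Untrained Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trojaned neural networks can be detected from the persistent homology of their neuron correlations. The signal has been attributed to short cuts: strongly correlated pairs of neurons in distant layers. We ask whether a network needs a Trojan, or any training at all, to have them.

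We answer this for wide random networks of any fixed depth. Short cuts appear at sharp thresholds, and almost all of them end in the first layer. For width $N$ and isotropic inputs of dimension $d$, layer $l\ge3$ attaches to layer~1 when $N/d$ exceeds $(1+\gamma^{-l})/(1-\gamma^2)$, where $\gamma$ depends only on the activation. Below this threshold it attaches to an adjacent layer. For general input spectra we determine the number of short cuts, the average death time, and the prominent bars in every positive degree. No prominent loop needs a short cut. As an application, we compute how these features respond when a network amplifies a trigger.
\end{abstract}

\section{Introduction}

A neural network can be studied through the correlations between its neurons. Zheng, Zhang, Wagner, Goswami and Chen \cite{zheng} filter the complete graph on all neurons by one minus the correlation and compute its persistent homology. They find that Trojaned networks have a smaller average death time in degree 0 and a larger maximum persistence in degree 1. The edges that kill components, and the edges on persistent loops, also span more layers in Trojaned networks. They interpret such edges as \emph{short cuts}, which carry the trigger from shallow to deep layers.

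This interpretation calls for a baseline. Every neuron has some most correlated partner, and nothing forces that partner to lie in a nearby layer. \textbf{When does a network that has never been trained have short cuts, and where do they go?}

We answer this question for fully connected networks with Gaussian weights, fixed depth and growing width. The activation may be ReLU, the indicator used in the theoretical example of \cite{zheng}, or any nonlinear function of polynomial growth with a nonzero linear part.

Theorem~\ref{thm:edges} treats degree 0. Almost every death edge either joins adjacent layers or has an endpoint in the first layer, so short cuts that stop halfway are negligible. Each layer switches from one behavior to the other at an explicit threshold. For normalized ReLU and isotropic inputs, the first switch to short cuts happens when the width reaches about $7.65$ times the input dimension. The theorem also gives the average death time and the average length of a death edge.

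Theorem~\ref{thm:loops} treats all positive degrees. To leading order, degree $q$ has a single bar, whose endpoints are given by the $(q+1)$-st and $(q+2)$-nd eigenvalues of the input covariance. Every cycle can be moved into the first layer with negligible delay. \textbf{In this model, short cuts and prominent loops have different causes:} the former reflect a low effective input dimension, and the latter a gap between the second and third eigenvalues.

Finally, we apply the theorems to a network whose first layer amplifies a trigger. Amplification lengthens the death edges and lowers the average death time, as observed in \cite{zheng}. Whether it creates a prominent loop depends on how many positions the trigger can occupy.

\subsection{Related Work}

\myparagraph{Topology of neuron correlations.}
These filtrations have been used to predict generalization \cite{corneanu,ballester} and to detect Trojans \cite{zheng}. The theory in \cite{zheng} concerns one hand-built pair of networks and the estimation of diagrams from samples. We know of no earlier result that locates the death edges, or finds the diagrams, of a random deep network.

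\myparagraph{Topology of random matrices.}
Giusti et al.\ \cite{giusti} compare neural correlations with shuffled and geometric controls. Independent edge weights are analyzed in \cite{kahle,ababneh}, and rank-one matrices in \cite{curto}. These models have no layers. Loftus \cite{loftus} uses classical Morse theory to show that the bars of a quadratic form on a sphere are its eigenvalue gaps. That computation is one step in Theorem~\ref{thm:loops}. Our contribution is to reduce the neuron filtration to it.

\myparagraph{Gaussian equivalence.}
Replacing an activation by its linear part plus noise is a familiar principle \cite{pennington,fan}. Schr\"oder et al.\ \cite{schroder} formulate the resulting covariance recursion for deep networks and conjecture its accuracy in Frobenius norm. Clark \cite{clark} derives an entrywise analogue for recurrent networks. We use the principle as a tool and claim no credit for it. We prove the version we need, which is entrywise, covers pairs in different layers and allows discontinuous activations.

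\myparagraph{Outline.}
Sec.~\ref{sec:problem} defines the model and Sec.~\ref{sec:method} the tools. Sec.~\ref{sec:analysis} states the main results, and Sec.~\ref{sec:app} applies them to triggers. All proofs are in the appendix.

\section{Problem: Short Cuts Without Training}\label{sec:problem}

Fix a depth $L\ge2$ and a Borel function $\sigma:\R\to\R$ bounded by a polynomial. For a standard Gaussian $Z$, assume
\[
\E\sigma(Z)=0,\qquad \E\sigma(Z)^2=1,\qquad \mu:=\E Z\sigma(Z),\qquad \gamma:=\mu^2\in(0,1).
\]
The first two conditions are arranged by an affine change of the activation, a data-independent form of batch normalization \cite{arpit}. After this change, ReLU has $\gamma=\pi/(2\pi-2)$ and the indicator has $\gamma=2/\pi$.

Let $W^1\in\R^{N\times d}$ and $W^2,\dots,W^L\in\R^{N\times N}$ have independent standard Gaussian entries. The network is
\[
z^1=W^1x,\qquad z^l=N^{-1/2}W^lh^{l-1}\quad(l\ge2),\qquad h^l=\sigma(z^l).
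\]
A \emph{neuron} is a pair $v=(l,i)$, with activation $h_v=h^l_i$.

The input $x\in\R^d$ has mean zero and covariance $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Its dimension and law may depend on $N$. Put $\delta=(\tr\Sigma^2+1/N)^{1/2}$, and let $x'$ be an independent copy of $x$. We assume throughout that, for constants $c>0$ and $C_p$,
\begin{equation}\label{eq:assume}
\delta\le N^{-c},\qquad
\E\big||x|^2-1\big|^p+\E|x\cdot x'|^p\le C_p\delta^p\quad\text{for all }p\ge1.
\end{equation}
Thus inputs have nearly unit length and are nearly orthogonal. Every Gaussian input with $\tr\Sigma=1$ qualifies, provided its effective dimension $1/\tr\Sigma^2$ is at least a fixed positive power of $N$.

Limits are taken as $N\to\infty$. ``With high probability'' means with probability tending to one over the weights, and $o_P$ refers to convergence in probability.

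\section{Method: Death Edges, Scores, a Linear Surrogate}\label{sec:method}

\myparagraph{The filtration and its death edges.}
Let $\rho_{uv}$ be the Pearson correlation of $h_u(x)$ and $h_v(x)$ for fixed weights. With high probability it is defined for all pairs. Following \cite{zheng}, let $\calS_t$ be the clique complex of the graph with edges $1-\rho_{uv}\le t$. Write $\mathrm{Dg}_q$ for its persistence diagram in degree $q$, over any field, and $d_b$ for the bottleneck distance.

Insert the edges in order of decreasing correlation, breaking ties arbitrarily. The $LN-1$ edges that merge two components are the \emph{death edges}. The \emph{average death time} is the mean of $1-\rho$ over them. An edge between layers $k$ and $l$ has \emph{length} $|k-l|$, and is a \emph{short cut} if its length is at least 2.

\myparagraph{Scores and thresholds.}
In degree 0, the input enters through one random variable.

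\begin{definition}
The \emph{score} is $S=N\sum_a\lambda_a^2g_a^2$, where the $g_a$ are independent standard Gaussians. For $s\ge0$, put $s_0=s$, $s_k=1+\gamma^2s_{k-1}$, and
\[
V_{kl}(s)=\gamma^{|k-l|}s_{\min(k,l)}-\mathbf 1_{k=l},\qquad
V_l(s)=\max_{1\le k\le L}V_{kl}(s).
\]
The \emph{thresholds} and the \emph{partner layer} are
\[
t_*=\frac1{1-\gamma^2},\qquad t_l=\frac{1+\gamma^{-l}}{1-\gamma^2},\qquad
\pi_l(s)=\begin{cases}l+1,&0\le s<t_*,\\ l-1,&t_*\le s\le t_l,\\ 1,&t_l<s\le\infty.\end{cases}
\]
If this formula names layer $0$ or $L+1$, we use the other neighbor of $l$ instead.
\end{definition}

We will attach to each neuron $v$ its own copy $S_v$ of the score. If $v$ lies in layer $l$, its correlations with layer $k$ have mean square about $V_{kl}(S_v)/N$. The layer $\pi_l(S_v)$ maximizes this quantity.

\myparagraph{The linear surrogate.}
Work in $\R^d\oplus(\R^N)^L$. Let $E_l$ be the matrix whose rows are the standard basis of the $l$-th copy of $\R^N$. Define
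\[
Y_0=\sqrt N\,(\Sigma^{1/2},0),\qquad
Y_l=\mu N^{-1/2}W^lY_{l-1}+\sqrt{1-\gamma}\,E_l.
\]
For $v=(l,i)$, let $y_v$ be row $i$ of $Y_l$, and put $\Gamma_{uv}=y_u\cdot y_v$.

\begin{proposition}\label{prop:lin}
With high probability, $\max_{u\ne v}|\rho_{uv}-\Gamma_{uv}|\le\delta^{5/4}$. The same holds for sample correlations computed from at least $\delta^{-3}$ independent inputs.
\end{proposition}

We use no other property of $\rho$, so all our results also hold for such sample correlations.

\section{Analysis: Where Short Cuts and Loops Come From}\label{sec:analysis}

\subsection{A First Example: Isotropic Inputs}

Let $x\sim\mathcal N(0,I_d/d)$ with $N/d\to\alpha\in(0,\infty)$. Then $S\to\alpha$. Consider a neuron in layer 3. Its squared correlations with layer 2 sum to about $\gamma s_2$, and those with layer 1 to about $\gamma^2s_1$, where $s_0=\alpha$. Skipping a layer costs a factor $\gamma$. However, when $\alpha$ is large, layer 1 is more redundant than layer 2, and $s_1/s_2$ approaches $\gamma^{-2}$. Redundancy wins exactly when $\alpha>t_3$.

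Theorem~\ref{thm:edges} turns this comparison into a count. For $l\ge3$, the number of death edges between layers 1 and $l$ is $o_P(N)$ if $\alpha<t_l$, and $N+o_P(N)$ if $\alpha>t_l$. For ReLU,
\[
t_3\approx7.65,\qquad t_4\approx9.64,\qquad t_5\approx12.36.
\]

\subsection{Death Edges: Sharp Thresholds for Short Cuts}

\begin{theorem}\label{thm:edges}
The network of Sec.~\ref{sec:problem} has the following properties.
\begin{enumerate}
\item[(a)] All but $o_P(N)$ death edges join adjacent layers or have an endpoint in layer 1.
\item[(b)] The average death time is
\[
1-(1+o_P(1))\sqrt{\frac{2\log N}{N}}\;\frac1L\sum_{l=1}^L\E\sqrt{V_l(S)}.
\]
\item[(c)] Suppose that $S$ converges in law on $[0,\infty]$ to a variable $S_\infty$ with no atom at $t_*,t_1,\dots,t_L$. For $k<l$, the number of death edges between layers $k$ and $l$ is
\[
N\big[\Prob(\pi_l(S_\infty)=k)+\Prob(\pi_k(S_\infty)=l)\big]+o_P(N).
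\]
In particular, for $l\ge3$ there are $N\,\Prob(S_\infty>t_l)+o_P(N)$ death edges between layers 1 and $l$. The average length of a death edge converges in probability to
\[
1+\frac1L\sum_{l=1}^L(l-2)\,\Prob(S_\infty>t_l).
\]
\end{enumerate}
\end{theorem}

\myparagraph{Remark.}
If the width is much larger than the effective input dimension, that is, $N\tr\Sigma^2\to\infty$, then $S_\infty=\infty$ by \eqref{eq:small} below. Almost every death edge then has an endpoint in the first layer.

\subsection{Loops: One Prominent Bar in Each Degree}

\begin{theorem}\label{thm:loops}
Fix $q\ge1$, and let $D_q$ be the diagram with the single point
\[
\big(1-2\gamma\lambda_{q+1}\log N,\ \ 1-2\gamma\lambda_{q+2}\log N\big).
\]
There is $\varepsilon_N=o(\delta\log N)$ such that, with high probability:
\begin{enumerate}
\item[(a)] $d_b(\mathrm{Dg}_q,D_q)\le\varepsilon_N$;
\item[(b)] for every $t$, every $q$-cycle of $\calS_t$ is homologous in $\calS_{t+\varepsilon_N}$ to a cycle whose vertices all lie in layer 1.
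\end{enumerate}
In particular, the maximum persistence in degree 1 is $2\gamma(\lambda_2-\lambda_3)\log N+o_P(\delta\log N)$.
\end{theorem}

\myparagraph{Remark.}
Since $\lambda_1\le\delta$, the largest possible order of these bars is $\delta\log N$. We call a bar of this order \emph{prominent}. By (b), any short cut on a prominent loop can be removed by changing the representative, at the cost of a vanishing fraction of its lifetime.

\section{Application: A Network That Amplifies a Trigger}\label{sec:app}

Let $x_0\sim\mathcal N(0,I_d/d)$, with $N/d\to\alpha\in(0,\infty)$. Fix $r\ge1$ and take $r$ orthonormal patterns, for instance one patch in $r$ disjoint positions. Independently of $x_0$, draw a uniformly random pattern with probability $\omega\in(0,1)$, and the zero vector otherwise. Let $\xi$ be the result minus its mean. We probe the network with $x_0+N^{-1/4}\xi$. This is the scale of a patch covering about $\sqrt d$ of the $d$ pixels at ordinary intensity.

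To model sensitivity to the trigger, replace $W^1$ by $W^1B$. Here $B$ multiplies the span of the patterns by a fixed \emph{gain} $A\ge1$ and fixes its orthogonal complement. The clean network has $A=1$. We do not claim that poisoned training produces exactly this change.

The covariance of $\xi$ has eigenvalues $\theta_a=\omega/r$ for $a<r$, $\theta_r=\omega(1-\omega)/r$, and $\theta_a=0$ for $a>r$.

\begin{corollary}\label{cor:trigger}
For this network, Theorem~\ref{thm:edges} holds with $S_\infty=\alpha+A^4\sum_a\theta_a^2g_a^2$, and $S$ may be replaced by $S_\infty$ in part (b). The maximum persistence in degree $q\ge1$ is
\[
\big(2\gamma A^2(\theta_{q+1}-\theta_{q+2})+o_P(1)\big)\frac{\log N}{\sqrt N}.
\]
\end{corollary}

\myparagraph{Results.}
To leading order, the average death time strictly decreases with the gain. If $l\ge3$ and $\alpha<t_l$, the limiting fraction of layer $l$ attached to layer 1 strictly increases with the gain and tends to one. Both effects occur for every $r$.

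The degree-1 feature is more selective. The gap $\theta_2-\theta_3$ is $\omega(1-\omega)/2$ for two positions and $\omega^2/3$ for three. It vanishes for one position and for four or more. A trigger placed uniformly in four corners therefore gives prominent bars in degrees 2 and 3, but none in degree 1.

\section{Conclusion}

Short cuts require neither a Trojan nor training. In a wide random network they appear at explicit thresholds and lead to the first layer, while prominent loops record a spectral gap and can be represented without them. A count of short cuts should therefore be compared with a baseline of the same width and input spectrum.

Our results are asymptotic and do not cover trained, convolutional or residual layers. They also leave open the exact length of the longest bar when no bar is prominent.

\appendix

\section{Supplementary Material: Summary}

Section~\ref{app:lin} proves Proposition~\ref{prop:lin}. Section~\ref{app:row} describes the correlations of one neuron with each layer, which is the key step for both theorems. Sections~\ref{app:edges}--\ref{app:cor} prove the theorems and the corollary.

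We write $\ip fg=\E_x f(x)g(x)$. The notation $X=\calO(\varepsilon)$ means that $\|X\|_{L^p}\le C_p\varepsilon$ for every $p$, uniformly in $N$ and in neuron indices. The norm is taken over the weights and any independent inputs in $X$. We repeatedly use $N^{-1/2}\le\delta$, the inequalities of H\"older and Minkowski, and three standard facts.
\begin{enumerate}
\item[(F1)] An average of $n$ conditionally independent variables, each $\calO(\varepsilon)$, differs from its conditional mean by $\calO(n^{-1/2}\varepsilon)$ (Marcinkiewicz--Zygmund).
\item[(F2)] Let $w,w'$ be independent standard Gaussian vectors, independent of a vector $b$ and a matrix $T$. If $|b|$ and $\|T\|_F$ are $\calO(\varepsilon)$, then so are $w\cdot b$, $w^\top Tw'$ and $w^\top Tw-\tr T$.
\item[(F3)] Polynomially many variables, each $\calO(\varepsilon)$, are with high probability all at most $\delta^{-1/10}\varepsilon$ in absolute value. This follows from Markov's inequality and $\delta\le N^{-c}$.
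\end{enumerate}

\section{Theorems and Proofs}

\subsection{Proof: The Linear Surrogate}\label{app:lin}

Say that a polynomially bounded Borel function $\varphi$ has \emph{order $m$} if $\E\varphi(Z)P(Z)=0$ for all polynomials $P$ of degree less than $m$. The functions $z$, $\sigma$ and $\sigma^2-1$ have order 1, and $\sigma-\mu z$ has order 2. With $\nu=\E[\sigma(Z)(Z^2-1)]/2$, the function $\sigma-\mu z-\nu(z^2-1)$ has order 3. The next bound is of a type going back to Taqqu \cite{taqqu}.

\begin{lemma}\label{lem:moment}
Let $\varphi_1,\dots,\varphi_p$ have orders summing to $m$. Let $(Z_1,\dots,Z_p)$ be centered Gaussian with covariance $I+\Delta$, and put $D=\max_{a,b}|\Delta_{ab}|$. Then
\[
\Big|\E\prod_a\varphi_a(Z_a)\Big|\le CD^{\lceil m/2\rceil}(1+D)^C,
\]
where $C$ does not depend on $\Delta$.
\end{lemma}

\begin{proof}
For $D>1/(2p)$, use polynomial growth. For $D\le1/(2p)$, the eigenvalues of $I+\Delta$ lie in $[1/2,3/2]$. Differentiating the Gaussian density shows that the expectation is smooth in $\Delta$, with bounded derivatives. A derivative of the density in $\Delta_{ab}$ is a constant multiple of its second derivative in $z_a,z_b$. Hence a derivative of order $k$ at $\Delta=0$ is a multiple of $\prod_a\E\varphi_a(Z)P_a(Z)$, where the degrees of the polynomials $P_a$ sum to $2k$. This vanishes when $2k<m$. Apply Taylor's theorem.
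\end{proof}

The same argument shows that $\Phi(t)=\E\sigma(\sqrt{1+t}\,Z)^2-1$ satisfies
\begin{equation}\label{eq:phi}
|\Phi(t)-\Phi'(0)t|\le Ct^2(1+|t|)^C\qquad(t\ge-1).
\end{equation}

\myparagraph{Step 1: inputs remain nearly orthogonal.}
Put $K_0(x,x')=x\cdot x'$, $K_l(x,x')=h^l(x)\cdot h^l(x')/N$ and $\kappa_l(x)=K_l(x,x)-1$. Given the earlier layers, the $z^l_j$ are independent centered Gaussian processes with covariance $K_{l-1}$. We claim that
\begin{equation}\label{eq:kernel}
K_l(x,x')=\calO(\delta),\qquad \kappa_l(x)=\calO(\delta).
\end{equation}
For $l=0$ this is \eqref{eq:assume}. If it holds for $l-1$, then $h^l_j(x)=\calO(1)$. By Lemma~\ref{lem:moment}, both $h^l_j(x)h^l_j(x')$ and $h^l_j(x)^2-1$ have conditional mean $\calO(\delta)$. Now (F1) gives \eqref{eq:kernel}.

\myparagraph{Step 2: averages over the input.}
Let $f(x)=\calO(\varepsilon)$ depend only on $x$ and the weights before layer $l$. Let $j_1,\dots,j_n$ be distinct, with $n\le3$, and let $\varphi_1,\dots,\varphi_n$ have orders summing to $m$. Then
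\begin{equation}\label{eq:avg}
\Big\langle f,\prod_{b=1}^n\varphi_b(z^l_{j_b})\Big\rangle=\calO(\varepsilon\delta^{m/2}).
\end{equation}
Indeed, for even $p$, write the $p$-th power as an expectation over independent inputs $x_1,\dots,x_p$. Condition on these inputs and the earlier layers, and apply Lemma~\ref{lem:moment} to each of the $n$ independent rows of $W^l$. The $p$-th moment is at most
\[
C\,\E\Big[D^{pm/2}(1+D)^C\prod_a|f(x_a)|\Big],\qquad
D=\max_{a,b}|K_{l-1}(x_a,x_b)-\mathbf 1_{a=b}|=\calO(\delta).
\]
H\"older's inequality gives \eqref{eq:avg}.

In particular, $\ip1{h^l_j}=\mu\ip1{z^l_j}+\calO(\delta)$. Since $\E x=0$, induction and (F2) give the first estimate below. The second is a case of \eqref{eq:avg}:
\begin{equation}\label{eq:mean}
\ip1{h_v}=\calO(\delta),\qquad \ip{h_v}{h_v}=1+\calO(\delta^{1/2}).
\end{equation}

\myparagraph{Step 3: the quadratic part of the activation.}
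Fix $f=h^k_i$, and put $T^l_{jm}=\ip f{h^l_jh^l_m}$. We show that, for $l\ge k$,
\begin{equation}\label{eq:triple}
\|T^l\|_F/N=\calO(\delta^{3/2}),\qquad \ip f{\kappa_l}=\calO(\delta^{3/2}).
\end{equation}
For $l=k$, the entries with $i,j,m$ distinct are $\calO(\delta^{3/2})$ by \eqref{eq:avg}. The entry $T^k_{ii}$ is $\calO(1)$. The remaining entries, at most $3N$ of them, are $\calO(\delta^{1/2})$ by \eqref{eq:avg} and \eqref{eq:mean}. Thus $\|T^k\|_F^2=\calO(N^2\delta^3+N\delta+1)=\calO(N^2\delta^3)$.

For $l>k$, the diagonal entries are $\calO(\delta^{1/2})$ for the same reason. Write $w_j$ for row $j$ of $W^l$. If $j\ne m$, then \eqref{eq:avg}, (F2) and induction give
\[
T^l_{jm}=\gamma N^{-1}w_j^\top T^{l-1}w_m+\calO(\delta^{3/2})=\calO(\delta^{3/2}).
\]
This proves the first bound in \eqref{eq:triple}.

For the second, start from $\ip{\kappa_{k-1}}{f}=\calO(\delta^{3/2})$, which follows from \eqref{eq:kernel} and \eqref{eq:avg}. For $l\ge k$, the quantity $\ip f{\kappa_l}$ is the average over $j$ of $\ip f{(h^l_j)^2-1}$. If $l=k$, discard $j=i$ at a cost of $\calO(1/N)$ and condition on that row. Given the earlier layers, the remaining terms are independent, and each is $\calO(\delta^{1/2})$. By \eqref{eq:phi}, their conditional mean is
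\[
\ip f{\Phi(\kappa_{l-1})}=\Phi'(0)\ip f{\kappa_{l-1}}+\calO(\delta^2).
\]
Induction and (F1) finish the proof of \eqref{eq:triple}. Using (F2) once more, for $l>k$ we get
\begin{equation}\label{eq:quad}
\ip f{(z^l_j)^2-1}=\ip f{\kappa_{l-1}}+N^{-1}\big(w_j^\top T^{l-1}w_j-\tr T^{l-1}\big)=\calO(\delta^{3/2}).
\end{equation}

\myparagraph{Step 4: comparing the recursions.}
Put $G_{uv}=\ip{h_u}{h_v}$. Let $G^l,\Gamma^l$ be the diagonal blocks for layer $l$, with $G^0=\Gamma^0=N\Sigma$. For $u$ in a layer before $l$, and for $i\ne j$, equations \eqref{eq:avg} and \eqref{eq:quad} give
\begin{align*}
G_{u,(l,j)}&=\mu N^{-1/2}\sum_mW^l_{jm}G_{u,(l-1,m)}+\calO(\delta^{3/2}),\\
G^l_{ij}&=\gamma N^{-1}w_i^\top G^{l-1}w_j+\calO(\delta^{3/2}).
\end{align*}
The matrix $\Gamma$ satisfies both equations without the errors. Moreover, $\Gamma^l_{ii}=1-\gamma+\gamma N^{-1}w_i^\top\Gamma^{l-1}w_i$. Induction on the layer and (F2) yield
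\begin{equation}\label{eq:gamma}
\Gamma_{uv}=\mathbf 1_{u=v}+\calO(\delta).
\end{equation}
Indeed, at each step the vector $(\Gamma_{u,(l-1,m)})_m$ has norm $\calO(\sqrt N\delta)$, while $\Gamma^{l-1}/N$ has Frobenius norm $\calO(\delta)$ and trace $1+\calO(\delta)$.

The diagonal of $G-\Gamma$ is therefore $\calO(\delta^{1/2})$. Suppose its off-diagonal entries before layer $l$ are $\calO(\delta^{3/2})$. The corresponding vector and block of $G-\Gamma$ then have norms $\calO(\sqrt N\delta^{3/2})$ and $\calO(N\delta^{3/2})$. Subtracting the recursions and applying (F2) extends the bound to layer $l$. Hence $G_{uv}-\Gamma_{uv}=\calO(\delta^{3/2})$ for all $u\ne v$.

Finally, center and normalize using \eqref{eq:mean} and \eqref{eq:gamma}. By (F3), with high probability $|\rho_{uv}-\Gamma_{uv}|=O(\delta^{13/10})$ for all $u\ne v$. With at least $\delta^{-3}$ samples, the empirical first and second moments have an additional error $\calO(\delta^{3/2})$ by (F1), so the same conclusion holds. \qed

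\subsection{Proof: The Correlations of One Neuron}\label{app:row}

For $v=(l,i)$ and $1\le k\le l$, let $b_k$ be row $i$ of $(\mu N^{-1/2})^{l-k}W^l\cdots W^{k+1}$, viewed as a column. Thus $b_l=e_i$. Put $\hat b_k=b_k/|b_k|$ and
\[
S_v=N\big|\Sigma(W^1)^\top\hat b_1\big|^2.
\]
Since $\hat b_1$ is independent of $W^1$, the variable $S_v$ has the law of $S$. For $1\le k\le L$, let $R_{v,k}$ be the vector of entries $\Gamma_{uv}$ with $u\ne v$ in layer $k$.

\begin{lemma}\label{lem:row}
Each $R_{v,k}$ has a rotation-invariant law. Uniformly over $v=(l,i)$ and $k$,
\[
|R_{v,k}|^2=(1+o_P(1))\,V_{kl}(S_v).
\]
This holds for the surrogate built from any $\Sigma$ with $\tr\Sigma=1+O(\delta)$ and $\tr\Sigma^2\le\delta^2$, where $N^{-1/2}\le\delta\le N^{-c}$.
\end{lemma}

\begin{proof}
The stated conditions are all that was used to prove \eqref{eq:gamma}. Put $y=y_v$ and $U_k=|Y_ky|^2$. We derive a recursion for $U_k$.

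For $k>l$, we have $Y_ky=\mu N^{-1/2}W^kY_{k-1}y$, and $W^k$ is independent of $Y_{k-1}y$. So $R_{v,k}=Y_ky$ is rotation invariant, and $U_k=\gamma U_{k-1}\chi^2_N/N$. Here $\chi^2_n$ denotes a chi-square variable with $n$ degrees of freedom.

For $1\le k\le l$, the vector $y-Y_k^\top b_k$ is orthogonal to all rows of $Y_0,\dots,Y_k$. Consequently,
\begin{align*}
Y_{k-1}y&=\mu N^{-1/2}\Gamma^{k-1}(W^k)^\top b_k,\\
Y_ky&=\Gamma^kb_k=\mu N^{-1/2}W^kY_{k-1}y+(1-\gamma)b_k.
\end{align*}
Let $P$ be the orthogonal projection onto $b_k^\perp$. Given all other weight matrices, $PW^k$ is independent of $(W^k)^\top b_k$, and hence of $Y_{k-1}y$. Thus $PY_ky$ is conditionally $\sqrt{\gamma U_{k-1}/N}$ times a standard Gaussian vector in $b_k^\perp$. Adding the component along $b_k$ gives
\[
U_k=|b_k|^2\big(\hat b_k^\top\Gamma^k\hat b_k\big)^2+\gamma U_{k-1}\chi^2_{N-1}/N.
\]
For $k=l$, we have $R_{v,l}=PY_ly$, which is rotation invariant in $e_i^\perp$. For $k<l$ and an orthogonal matrix $O$, replace $(W^k,W^{k+1})$ by $(OW^k,W^{k+1}O^\top)$. This preserves the law of the weights, and sends $\Gamma^k$ to $O\Gamma^kO^\top$ and $b_k$ to $Ob_k$. So $R_{v,k}=\Gamma^kb_k$ is rotation invariant too.

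The matrix $\Gamma^k$ is independent of $b_k$, and its law is invariant under orthogonal conjugation. Hence $\hat b_k^\top\Gamma^k\hat b_k$ has the law of $\Gamma^k_{11}=1+\calO(\delta)$. Also, $|b_k|^2$ is $\gamma^{l-k}$ times a product of $l-k$ variables $\chi^2_N/N$. Finally, $U_0=\gamma|b_1|^2S_v$. By (F3), uniformly in $v$,
\[
U_0=(1+o_P(1))\gamma^lS_v,\qquad
U_k=(1+o_P(1))\big(\gamma U_{k-1}+\gamma^{l-k}\mathbf 1_{k\le l}\big).
\]
All terms are nonnegative, so $U_k=(1+o_P(1))\gamma^{|k-l|}s_{\min(k,l)}$ with $s_0=S_v$. This is the claim for $k\ne l$. For $k=l$, use $|R_{v,l}|^2=(1+o_P(1))\gamma U_{l-1}$ and $\gamma^2s_{l-1}=s_l-1$.
\end{proof}

The direction of $R_{v,k}$ has the law of a normalized standard Gaussian vector. Therefore, for a given $v$ and fixed $M$, each of the $M$ largest coordinates of $R_{v,k}$ equals
\begin{equation}\label{eq:top}
(1+o_P(1))\sqrt{2V_{kl}(S_v)\log N/N}.
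\end{equation}
Put $m_v=\sqrt{2V_l(S_v)\log N/N}$. The Gaussian tail bound and a union bound also give, with high probability,
\begin{equation}\label{eq:max}
\max_{u\ne v}|\Gamma_{uv}|\le3m_v\quad\text{for all }v.
\end{equation}

\subsection{Proof: Thresholds for Short Cuts}\label{app:edges}

\myparagraph{Step 1: the best layer.}
We have $s_k=t_*+\gamma^{2k}(s-t_*)$. Among $k>l$, the unique maximum of $V_{kl}$ is $\gamma s_l$, at $k=l+1$. For $l\ge2$, we have $V_{ll}=\gamma^2s_{l-1}<\gamma s_{l-1}=V_{l-1,l}$. Layer $l+1$ beats layer $l-1$ exactly when $s<t_*$. For $k<l$,
\[
V_{kl}(s)=\gamma^l\big(t_*\gamma^{-k}+(s-t_*)\gamma^k\big).
\]
This is strictly increasing in $k$ if $s\le t_*$, and strictly convex otherwise. Its maximum is thus attained only at $k=1$ or $k=l-1$. The remaining comparisons are
\[
V_{1l}-V_{l-1,l}=\gamma^{l+1}(1-\gamma^{l-2})(s-t_l)\quad(l\ge3),\qquad
V_{11}-V_{21}=\gamma^2(1-\gamma)(s-t_1).
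\]
Hence every maximizer lies in $\{1,l-1,l+1\}$. Away from the thresholds, the unique maximizer is $\pi_l(s)$.

The functions $V_{kl}(s)/(1+s)$ extend continuously to $[0,\infty]$, with value $\gamma^{k+l}$ at infinity. By compactness, $V_l(s)\asymp1+s$, and $V_{kl}/V_l$ is bounded away from 1 for $k\notin\{1,l-1,l+1\}$. Outside any neighborhood of the thresholds, the same holds for all $k\ne\pi_l(s)$.

\myparagraph{Step 2: most neurons are good.}
For $t>0$, we have $\E e^{-tS}=\prod_a(1+2tN\lambda_a^2)^{-1/2}\le(1+2t\E S)^{-1/2}$. Taking $t=1/(2\eta\E S)$ gives
\begin{equation}\label{eq:small}
\Prob(S\le\eta\E S)\le\sqrt{e\eta}.
\end{equation}
Since $1+\E S=N\delta^2$, it follows that
\begin{equation}\label{eq:size}
\E m_v\asymp\delta\sqrt{\log N},\qquad \E m_v^2\asymp\delta^2\log N,\qquad \delta^{5/4}/m_v=o_P(1).
\end{equation}

Fix an integer $M$ and $\eta\in(0,1)$. Call an edge \emph{early at $v$} if it is among the first $M$ edges inserted at $v$. Call $v=(l,i)$ \emph{good} if all edges early at $v$ have correlation in $[(1-\eta)m_v,(1+\eta)m_v]$ and lead to layers in $\{1,l-1,l+1\}$. Under the hypothesis of (c), require also that they all lead to $\pi_l(S_v)$.

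By Proposition~\ref{prop:lin}, \eqref{eq:top}, \eqref{eq:size} and Step 1, each neuron is good with probability $1-o(1)$, uniformly. For (c), we use that small neighborhoods of the thresholds have small limiting probability. Thus only $o_P(N)$ neurons are bad.

\myparagraph{Step 3: matching death edges to neurons.}
Give each component a leader, initially its only vertex. When two components merge, assign the death edge to the leader $v$ of the smaller one, breaking ties arbitrarily, and call this edge $e(v)$. The other leader leads the union. This matches the death edges bijectively with all neurons but one.

At most $LN/M$ merges have both components larger than $M$. Indeed, the components that exceed size $M$ for the first time are disjoint, and each such merge reduces the number of large components by one. Also, each neuron belongs to at most $M$ different components of size at most $M$ during the process. So, with at most $LN/M+o_P(N)$ exceptions, the component $C$ led by $v$ when $e(v)$ arrives has at most $M$ vertices, all good.

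Just before an edge is inserted, all previous edges at an endpoint lie within that endpoint's component. Hence $e(v)$ is early at its endpoint in $C$, and every death edge inside $C$ is early at both ends. In particular, $e(v)$ joins adjacent layers or touches layer 1. Since $M$ is arbitrary, this proves (a).

Now follow the death edges of $C$ from $v$ to the endpoint of $e(v)$. Consecutive vertices share an early edge, so their values of $m$ differ by a factor of at most $(1+\eta)/(1-\eta)$. Therefore
\[
\Big(\frac{1-\eta}{1+\eta}\Big)^M\le\frac{\rho_{e(v)}}{m_v}\le\Big(\frac{1+\eta}{1-\eta}\Big)^M.
\]
In case (c), all early edges at a good vertex have the same unordered pair of layers. This pair is constant along the path, so $e(v)$ joins layers $l$ and $\pi_l(S_v)$.

Take $M$ large and then $\eta$ small. A diagonal argument shows that, for all but $o_P(N)$ neurons,
\begin{equation}\label{eq:match}
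\rho_{e(v)}=(1+o(1))m_v,\quad\text{and in case (c), $e(v)$ joins layers $l$ and $\pi_l(S_v)$.}
\end{equation}

\myparagraph{Step 4: averaging the scores.}
Let $v\ne v'$ lie in the same layer, and let $\zeta$ be the inner product of their vectors $\hat b_1$. Multiplication by an independent matrix $N^{-1/2}W$ preserves the inner products of two given unit vectors up to $o_P(1)$. Hence $\zeta=o_P(1)$. The images of the two vectors under $(W^1)^\top$ can be written as $g$ and $\zeta g+\sqrt{1-\zeta^2}\,g'$, where $g,g'$ are standard Gaussian and $g,g',\zeta$ are independent. The variable $S'=N|\Sigma g'|^2$ is an independent copy of $S_v$, and
\[
\big|\sqrt{S_{v'}}-\sqrt{S'}\big|\le|\zeta|\big(\sqrt{S_v}+\sqrt{S'}\big).
\]
By \eqref{eq:small}, $S_{v'}/S'\to1$ in probability. In case (c), the pair $(S_v,S_{v'})$ therefore converges in law to two independent copies of $S_\infty$. By Chebyshev's inequality, the fraction of layer $l$ with $\pi_l(S_v)=k$ tends to $\Prob(\pi_l(S_\infty)=k)$. With \eqref{eq:match}, this gives the counts in (c). The average length follows from $|l-\pi_l(s)|=1+(l-2)\mathbf 1_{s>t_l}$.

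For (b), note that $\sqrt{V_l(s)}$ is a Lipschitz function of $\sqrt s$. The same coupling gives $\operatorname{Cov}(m_v,m_{v'})=o(\delta^2\log N)$. By \eqref{eq:size} and Chebyshev's inequality,
\[
\sum_vm_v=(1+o_P(1))\sum_v\E m_v\asymp N\delta\sqrt{\log N}.
\]
By Cauchy--Schwarz and \eqref{eq:size}, any set of $o_P(N)$ neurons contributes $o_P(N\delta\sqrt{\log N})$ to this sum. The death edges excluded from \eqref{eq:match} form a forest, so they can be assigned to distinct endpoints. By \eqref{eq:max} and Proposition~\ref{prop:lin}, their absolute correlations also sum to $o_P(N\delta\sqrt{\log N})$. Summing \eqref{eq:match} and dividing by $LN-1$ proves (b). \qed

\subsection{Proof: Prominent Bars}\label{app:loops}

We begin with a deterministic statement. Let $\B$ be the closed unit ball of $\R^r$, and let $\beta(x,y)=\sum_a\theta_ax_ay_a$, where $1\ge\theta_1\ge\dots\ge\theta_r\ge0$.

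\begin{lemma}\label{lem:ball}
Let $J_1\subseteq J$ be finite sets, with positions $p_v\in\B$ for $v\in J$. Suppose that every point of $\B$ is within $\varepsilon$ of some $p_v$ with $v\in J_1$. Let $c_{uv}$ be symmetric weights with $|c_{uv}-\beta(p_u,p_v)|<\varepsilon$ for $u\ne v$. Let $X_\tau$ be the clique complex on $J$ with edges $c_{uv}\ge\tau$, filtered by decreasing $\tau$.

For $1\le q\le r-2$, the module $H_q(X_\tau)$ is $3\varepsilon$-interleaved with the interval module supported on $[\theta_{q+2},\theta_{q+1})$. Every $q$-cycle of $X_\tau$ is homologous in $X_{\tau-4\varepsilon}$ to a cycle on $J_1$.
\end{lemma}

\begin{proof}
Consider the vertex set $\B\sqcup J$, where each point of $\B$ is its own position, and evaluate $\beta$ on positions. Let $Z_\tau$ be the clique complex on this set with edges $\beta>\tau$. Put $Q_\tau=\{y\in\B:\beta(y,y)>\tau\}$. Write $Z_\tau[Q]$ for the subcomplex induced on the vertices positioned in $Q$, and set $Z^\circ_\tau=Z_\tau[Q_\tau]$.

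\emph{The homology of $Z^\circ_\tau$.}
Let $Q$ be either $Q_\tau$ or a convex, relatively open subset of it. Cover $Q$ by all convex, relatively open sets $U\subseteq Q$ with $\beta>\tau$ on $U\times U$. A finite set of vertices spans a simplex of $Z_\tau[Q]$ exactly when its positions lie in one such $U$. Indeed, bilinearity gives $\beta>\tau$ on all pairs in the convex hull of a simplex. This hull lies in $Q$, and by compactness a small neighborhood of it belongs to the cover.

Dowker's theorem \cite{dowker} says that the two simplicial complexes defined by a relation have the same homology. Applied to the relation ``is positioned in'', it identifies the homology of $Z_\tau[Q]$ with that of the nerve of the cover. The nerve theorem for open covers by convex sets identifies this with $H_*(Q)$. Both isomorphisms commute with inclusions of covers \cite{virk,bauer}. So $H_*(Z^\circ_\tau)\cong H_*(Q_\tau)$ as persistence modules.

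The set $Q_\tau$ is empty for $\tau\ge\theta_1$ and equals $\B$ for $\tau<0$. Otherwise, let $j$ be the number of $\theta_a$ exceeding $\tau$, and push $Q_\tau$ radially to the unit sphere. There its defining condition is $\sum_a(\theta_a-\tau)y_a^2>0$. This is preserved by shrinking the coordinates $a>j$ to zero and renormalizing. Thus $Q_\tau$ deformation retracts onto the unit sphere of $\R^j$, and $H_q(Q_\tau)$ is the stated interval module.

\emph{The remaining vertices.}
Let $x$ be a vertex with $\beta(x,x)\le\tau$, so that $\tau\ge0$. By Cauchy--Schwarz, the convex set $Q=\{y\in\B:\beta(x,y)>\tau\}$ lies in $Q_\tau$. Hence no two such vertices are adjacent, and the link of $x$ is $Z_\tau[Q]$, which is empty or acyclic. So $Z_\tau$ is obtained from $Z^\circ_\tau$ by adding isolated points and cones over acyclic subcomplexes. For $q\ge1$, inclusion therefore induces an isomorphism $H_q(Z^\circ_\tau)\cong H_q(Z_\tau)$.

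\emph{The interleaving.}
Inclusion of vertices gives $\iota:X_\tau\to Z_{\tau-\varepsilon}$. Let $\psi$ fix $J$ and send each point of $\B$ to a vertex of $J_1$ positioned within $\varepsilon$ of it. Since $\beta$ is 1-Lipschitz in each argument, this defines a simplicial map $\psi:Z_\tau\to X_{\tau-3\varepsilon}$.

The composite $\psi\iota$ is the inclusion. A simplex of $Z^\circ_\tau$ and its image under $\psi$ together span a simplex of $Z_{\tau-4\varepsilon}$. So $\iota\psi$ is contiguous to the inclusion on $Z^\circ_\tau$, and induces the same map on $H_q(Z_\tau)$. This proves the interleaving.

Finally, let $z$ be a $q$-cycle of $X_\tau$. In $Z_{\tau-\varepsilon}$, it is homologous to a cycle of $Z^\circ_{\tau-\varepsilon}$. On that subcomplex, replacing each $v\in J$ by the vertex $p_v\in\B$ is contiguous to the identity. Thus $z$ is homologous to a cycle on $\B$. Applying $\psi$ gives the last claim.
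\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loops}]
Fix $r\ge q+2$. After appending zero coordinates and rotating the input, we may assume that $d\ge r$ and $\Sigma=\operatorname{diag}(\lambda_a)$. Split each $y_v$ into its first $r$ coordinates and the rest, $y'_v$.

The vectors $y'_v$ form the surrogate for $\Sigma$ with its first $r$ eigenvalues set to zero. This changes the trace by at most $r\delta$, so Lemma~\ref{lem:row} and \eqref{eq:max} apply, with new scores $S'_v$. By Gaussian concentration and a union bound, with high probability
\[
\max_v\sqrt{S'_v/N}\le\delta+2\lambda_{r+1}\sqrt{\log N}.
\]
Since $\lambda_{r+1}\le\delta/\sqrt r$, we obtain
\begin{equation}\label{eq:tail}
\max_{u\ne v}|y'_u\cdot y'_v|\le C\delta\big(\sqrt{\log N}+r^{-1/2}\log N\big),
\end{equation}
where $C$ depends only on $\gamma$ and $L$.

For $v=(l,i)$, the first $r$ coordinates of $y_v$ are $\mu^l\sqrt{\lambda_a}\,g_{v,a}$. Here $g_v\in\R^r$ consists of the first $r$ entries in row $i$ of $N^{-(l-1)/2}W^l\cdots W^1$. In layer 1, the $g_v$ are independent standard Gaussians. In each later layer they are conditionally independent centered Gaussians, whose covariance is the average of $g_ug_u^\top$ over the preceding layer. By induction, this covariance tends to $I_r$ in probability. Hence $\max_v|g_v|\le(1+o_P(1))\sqrt{2\log N}$.

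For $v$ in layer 1, the point $g_v/\sqrt{2\log N}$ falls in any fixed open ball inside $\B$ with probability at least $N^{-1+c'}$, for some $c'>0$ and large $N$. These $N$ independent points therefore become dense in $\B$.

Let $p_v$ be the point of $\B$ nearest to $\mu^{l-1}g_v/\sqrt{2\log N}$, and put $\theta_a=\lambda_a/\delta$. By \eqref{eq:tail}, with high probability
\[
\max_{u\ne v}\Big|\frac{\rho_{uv}}{2\gamma\delta\log N}-\beta(p_u,p_v)\Big|<C'r^{-1/2},
\]
with $C'$ independent of $r$. Apply Lemma~\ref{lem:ball} with $J_1$ the first layer, $\varepsilon=C'r^{-1/2}$ and $t=1-2\gamma\tau\delta\log N$. By algebraic stability \cite{chazal}, $\eta$-interleaved modules have diagrams at bottleneck distance at most $\eta$. Both claims thus hold with high probability with error $8\gamma C'r^{-1/2}\delta\log N$. Letting $r\to\infty$ sufficiently slowly proves the theorem.
\end{proof}

\subsection{Proof: The Amplified Trigger}\label{app:cor}

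The modified network is the network of Sec.~\ref{sec:problem} with input $x=B(x_0+N^{-1/4}\xi)$. Its covariance is $B^2/d+A^2N^{-1/2}\operatorname{Cov}(\xi)$. Hence $\sqrt N\lambda_a\to A^2\theta_a$ for each fixed $a$, we have $\lambda_a=1/d$ for $r<a\le d$, and $\delta\asymp N^{-1/2}$.

The vectors $x$ and $x_0$ agree off the span of the patterns, and their components in that span are $\calO(N^{-1/4})$. Their squared norms and inner products therefore differ by $\calO(N^{-1/2})$, which gives \eqref{eq:assume}. By the law of large numbers, $S$ converges in law to $\alpha+A^4\sum_a\theta_a^2g_a^2$. This variable has no atoms. Since $\E S$ is bounded, $\sqrt{V_l(S)}$ is uniformly integrable, so its mean converges too. Corollary~\ref{cor:trigger} now follows from Theorems~\ref{thm:edges} and~\ref{thm:loops}. \qed

\end{document}
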